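# A Fully Polynomial Time Approximation Scheme for Discounted Univariate Monotone Dynamic Programs with Reflecting Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic Fully Polynomial Time Approximation Scheme (FPTAS) for discounted infinite-horizon stochastic dynamic programs whose state consists of a mode and one integer level. The modes, actions and random outcomes are listed explicitly. The rewards are monotone in the level, have one sign, and are bounded away from zero. The transition maps are nondecreasing, and the intervals on which they are constant are listed. The running time is polynomial in the *logarithms* of both the number of levels and the effective horizon. The model permits reflecting boundaries and resets, as found in finite buffers, storage systems and inventories with lost sales.

The scheme extends to long-run average reward when a bound on the span of the discounted value functions is given in binary. Without the list of intervals, exponentially many oracle queries are necessary. Without the span bound, approximating the average reward is at least as hard as solving mean-payoff games.

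## 1 Introduction

**Dynamic Programming (DP) over an infinite horizon.** Many sequential decision problems concern a single quantity, such as the stock in a warehouse or the charge of a battery, that is managed indefinitely. We call this quantity the *level* and denote it by $I\in\{0,\dots,B\}$. The rest of the state is a *mode* $s$, taken from an explicit finite set. With discount factor $1-\gamma$, the optimality equation is

$$z(s,I)=\max_{a\in\mathcal A(s,I)}\Big\{g(s,a,I)+(1-\gamma)\sum_{d}p(d)\,z\big(s_d,f_d(I)\big)\Big\}.\tag{1}$$

Here $g$ is the single-period reward, and the sum ranges over the random outcomes of action $a$. Outcome $d$ has probability $p(d)$, leads to mode $s_d$, and changes the level by the map $f_d$. Linear programming solves (1) in time polynomial in $B$, which is exponential in the binary input size.

**Monotone DP.** Halman, Klabjan, Li, Orlin and Simchi-Levi [HKL+14], building on [HKM+09], showed that monotonicity reduces the dependence on $B$ to a dependence on $\log B$ when the horizon is finite. They store each value function through a *$K$-approximation set*, a small set of levels that determines the function up to a factor $K$. In their concluding section they ask which other recursive structures admit FPTASs.

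Equation (1) is a basic test of that question, because its recursion is cyclic. Truncating the horizon leaves on the order of $1/\gamma$ periods, each of which costs a computation and a factor $K$. Since $\gamma$ is written in binary, this is again exponential.

**Fully Polynomial Time Approximation Schemes.** An FPTAS achieves relative error $\epsilon$ in time polynomial in $1/\epsilon$ and the binary input size. Woeginger [Woe00] gave a framework for deterministic DPs. The stochastic framework has been extended to demand distributions given by oracles [HOS12] and to vector actions [HN19]. A pseudo-polynomial additive scheme for vector states appears in [CDJ14]. All of these algorithms process the periods one at a time.

Infinite-horizon processes with an integer counter have also been studied in verification. The termination probability of a one-counter Markov decision process is approximated in exponential time in [BBEK13]. Exact questions about binary budgets or horizons are PSPACE-hard [HK15] or EXPTIME-complete [BKN+19]. Qualitative objectives under a resource capacity are treated in [BNO+21]. We know of no earlier approximation scheme for general monotone programs with reflecting boundaries that is polynomial in both $\log B$ and $\log(1/\gamma)$.

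**Our results.** A *plateau* of a map is a maximal interval of at least two levels on which the map is constant. For example, the reflected step $I\mapsto\min\{(I+c)^+,B\}$ has at most two plateaus, and a reset has one. We prove the following.

1. Suppose that the modes, actions, outcomes and plateaus are listed, that the rewards, action sets and maps are nondecreasing in the level, and that the rewards have one sign and are bounded away from zero. Then (1) admits a deterministic FPTAS, which also constructs a randomized policy (Theorem 3.1). Rewards and maps may be given by oracles. No convexity, drift or mixing assumption is needed.
2. The same holds for long-run average reward, given in addition a binary bound on the span of the discounted value functions (Theorem 8.1).
3. A single unlisted plateau forces exponentially many queries (Theorem B.1). Without the span bound, the average-reward problem is at least as hard as mean-payoff games (Theorem B.2).

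If rewards may vanish, the error acquires an additive term $\zeta$, and the running time is polynomial in $\log(1/\zeta)$.

**Our approach.** The argument has three parts.

First, we optimize over arbitrarily many periods by one linear program. It relaxes flow conservation to moment equations on intervals of levels. Random smoothing turns any solution into a policy that needs only a small reserve of the resource. The program is the dual of the approximate linear program of [SS85, dFVR03] with a piecewise polynomial basis. The smoothing is a discrete relative of Krylov's method of shaking the coefficients [Kry00].

Second, a plateau can destroy the reserve, so near a plateau the smoothing must become finer. A trajectory may approach a boundary exponentially often. We prove that polynomially many changes of scale nevertheless suffice, with high probability, to reach one of polynomially many regeneration states (Lemma 6.1). This is the main step.

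Third, there may be exponentially many regenerations. We therefore round *differences* of values, and search for the values of the regeneration states with the ellipsoid method. Running that method with approximate separation goes back to [KK82]; see also [Jan03]. Our error analysis is a one-sided form of the stability of Markov chains under small relative perturbations [OCi93].

**Applications.** Each problem below has oracle costs that are nondecreasing and otherwise arbitrary, an explicit noise distribution, and binary capacities. We obtain a policy of cost at most $(1+\epsilon)\mathrm{OPT}+\zeta$.

1. *Capacitated lot sizing with lost sales and free disposal.* Setup costs and quantity discounts are allowed. We treat discounted cost, and also average cost when the order capacity exceeds the mean demand.
2. *Batch disposal with a finite buffer.* This is an infinite-horizon form of a problem in [HKL+14], and also a model of service control in a queue. We treat discounted cost, and also average cost when the service capacity exceeds the mean arrivals.
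3. *Storage with Markov-modulated supply and demand,* under discounted cost.

**Organization of the paper.** Section 2 collects preliminaries and Section 3 states the model. Section 4 defines the objects that replace $K$-approximation sets, and Section 5 shows how to build them. Section 6 relates them to the dynamic program, and Section 7 gives the FPTAS. Sections 8 and 9 contain extensions and concluding remarks. The applications and hardness results are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Intervals of levels are intervals of integers. We write $t^+=\max\{t,0\}$, and logarithms have base two. Convolution, denoted by $*$, acts on the level and leaves the mode fixed. The sum of the pointwise product of two functions is $\langle\cdot,\cdot\rangle$. "Polynomial" means polynomial in the input size and $1/\epsilon$.

### 2.2 The ellipsoid method

We use two standard results.

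**Fact 2.1** ([GLS88], Theorem 6.4.9 and Lemma 6.5.15). *Consider a feasible and bounded linear program in nonnegative variables, with polynomially many equations and coefficients of polynomial size. If its dual can be separated in polynomial time, then an optimal solution with polynomial support can be computed in polynomial time.*

**Fact 2.2** ([GLS88], Theorem 3.2.1). *Let a rational box in $\mathbb R^m$ and a rational $V>0$ be given. The central-cut ellipsoid method queries rational points $x$, and receives for each a nonzero rational linear form $c$. When it halts, the points $x'$ of the box that satisfy all the inequalities $c(x')\le c(x)$ have volume less than $V$. The number and sizes of the queries are polynomial in the sizes of the box and $V$. The running time is polynomial in these sizes and those of the answers.*

## 3 Model statement

We impose the following conditions on (1).

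**Condition 1.** *The modes, the actions of each mode, and the outcomes of each action are listed, together with $s_d$ and the rational probabilities $p(d)$. The integer $B\ge1$ and the rational $\gamma\in(0,1)$ are given in binary. The rewards $g$, the maps $f_d:[0,B]\to[0,B]$, and the nonempty sets $\mathcal A(s,I)$ of available actions are given by oracles whose answers have polynomial size.*

**Condition 2.** *For a given integer $G$, either all rewards lie between $1$ and $G$, or all lie between $-G$ and $-1$.*

**Condition 3.** *The rewards $g(s,a,I)$, the sets $\mathcal A(s,I)$ (ordered by inclusion), and the maps $f_d(I)$ are nondecreasing in $I$. The plateaus of each $f_d$ are listed in the input.*

Negative rewards describe cost minimization. Problems in which a lower level is preferable are covered by substituting $B-I$ for $I$. A policy may be randomized and may depend on past outcomes.

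**Theorem 3.1.** *There is a deterministic algorithm that, given a dynamic program satisfying Conditions 1–3, an initial state $r_0=(s_0,I_0)$, and a rational $\epsilon\in(0,1)$, computes a number $y$ with*

$$z(r_0)-\epsilon|z(r_0)|\le y\le z(r_0).$$

*It also constructs a randomized policy whose expected discounted reward is at least $y$ from every state $(s_0,I)$ with $I\ge I_0$. The algorithm runs in time polynomial in $1/\epsilon$ and the binary input size. The policy uses polynomial memory and expected polynomial time per period.*

We interpret discounting as termination. After each reward is collected, the process moves with probability $\gamma$ to a terminal state $\dagger$, where $z(\dagger)=0$. Otherwise an outcome is drawn.

Put $U=\lceil G/\gamma\rceil$. Then $1\le|z(s,I)|\le U$, and value iteration shows that $z$ is nondecreasing in $I$. For every policy and stopping time $\tau$,

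$$z(\text{initial state})\ge E\big[\text{rewards before }\tau+z(\text{state at }\tau)\big],\tag{2}$$

with equality for an optimal stationary policy. This follows from (1) by optional stopping.

## 4 Signed $K$-approximations and certificates

### 4.1 Anchors

We extend $g$, $\mathcal A$ and $f_d$ to levels above $B$ by their values at $B$. The set $R$ of *anchors* consists of:

- the initial state $r_0$;
- the states $(s,0)$ and $(s,B)$, for every mode $s$;
- the states $(s_d,e)$, where $e=f_d(B)$ or $e$ is the value of $f_d$ on a plateau.

Let $m=|R|\ge2$. The anchors have the following property, for all $0\le I\le I'$.

> **(P)** If $f_d$ is not strictly increasing on $[I,I']$, then some anchor $(s_d,e)$ satisfies $f_d(I)\le e\le f_d(I')$.

We fix the parameters

$$\kappa=\frac{\epsilon}{8m},\qquad J=\lfloor\log B\rfloor,\qquad M=6(J+2),$$

$$N_0=(2J+4)\Big\lceil\log\frac{432U}{\gamma\kappa}\Big\rceil,\qquad N=2N_0+1,\qquad \delta=\frac{\kappa}{24(N+1)},\qquad K=1+\delta.$$

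Let $n$ be the smallest integer $n\ge9$ with $2^n\ge 8(2N+4)U/(\gamma\delta)$. The numbers $N$, $n$ and $1/\delta$ are polynomially bounded.

### 4.2 Rounding numbers of either sign

Let $\lfloor t\rfloor_K$ be the largest element of $\{0\}\cup\{\pm\delta K^i:i\ge0\}$ that does not exceed $t$. Let $\psi(t)=t-\delta|t|$, and let $\psi^k$ be its $k$th iterate.

**Proposition 4.1.** *We have $\psi(t)-\delta\le\lfloor t\rfloor_K\le t$. For $k\le N+1$, the function $\psi^k$ is increasing, concave, superadditive and 2-Lipschitz, and $\psi^k(t)\ge t-\frac\kappa2|t|$.*

*Proof.* For $|t|\ge\delta$, rounding loses at most $\delta|t|$. For $|t|<\delta$ it loses at most $\delta$. The function $\psi^k$ multiplies positive numbers by $(1-\delta)^k$ and negative numbers by $(1+\delta)^k$. Both factors are within $2k\delta\le\kappa/2$ of 1. Finally, a concave positively homogeneous function is superadditive. ∎

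### 4.3 Certificates

Let $\mathcal B=\{x\in\mathbb R^R:\|x\|_\infty\le3U\}$. A point of $\mathcal B$ is a guess for the values of the anchors. We always put $x_\dagger=0$.

**Definition 4.2.** A *plan* at $(s,\theta)$ is a policy with a stopping rule that can be started at any state $(s,I)$ with $\theta\le I\le B$. If it stops at $(s',I')$, it names an anchor $\rho=(s',e)$ with $e\le I'$. If the process terminates first, then $\rho=\dagger$.

A *guarantee* for the plan is an affine function $\lambda(x)=\lambda_0+\sum_{r\in R}\lambda_rx_r$, with $\lambda_r\ge0$ and $\sum_r\lambda_r\le1$, such that

$$E[\text{rewards collected}+x_\rho]\ge\lambda(x)$$

for all $x\in\mathcal B$ and all permitted starting levels. A *certificate* is a plan together with a guarantee. We call $\theta$ its *threshold*.

Each anchor $r$ has a *trivial certificate*, which stops at once, names $r$, and has guarantee $x_r$.

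Now fix $x\in\mathcal B$ and $r\in R$. The *rounded value* of a certificate is

$$x_r+\lfloor\lambda(x)-x_r\rfloor_K.$$

A *library* is a finite set of certificates containing one with threshold 0 for each mode. For $I\ge0$, let $v(s,I)$ be the largest rounded value among its certificates with mode $s$ and threshold at most $I$. Thus $v(s,\cdot)$ is a nondecreasing step function.

To *prune* a library, we keep one certificate of smallest threshold for each mode and rounded value. Pruning does not change $v$. The surviving thresholds play the role of a $K$-approximation set.

## 5 Calculus of certificates

In this section we fix a library, with function $v$, and derive new certificates from it.

### 5.1 The label process

For a *scale* $j\ge0$, define

$$h_j=2^j,\qquad b_j=(n+1)(h_j-1),\qquad u_j=(n+2)h_j,\qquad W_j=3Mu_{j+1}.$$

Note that $b_j+h_j-1<u_j$. Fix $j\le J$ and write $h=h_j$ and $b=b_j$.

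In each mode, divide the nonnegative integers into *cells* $[ih,(i+1)h-1]$. A cell is *active* if it meets $[\theta-W_j,\theta]$ for some threshold $\theta$ of that mode. A state is active if its cell is. Each threshold accounts for $O(Mn)$ active cells, and

$$v(s,I)=v(s,I+W_j)\qquad\text{if }(s,I)\text{ is not active}.\tag{3}$$

We define an auxiliary controlled process, whose levels we call *labels*. Let $(s,I)$ be active, with cell $[c^-,c^+]$. The controller may stop and receive $v(s,I)$. Alternatively, it may choose $a\in\mathcal A(s,c^+)$ and receive $g(s,a,c^+)$. The process then terminates with probability $\gamma$, and otherwise draws an outcome $d$.

The outcome is *regular* if $f_d$ is strictly increasing on $[c^-,c^++b]$. The next label is

$$I^d=\begin{cases}I+f_d(c^+)-c^+&\text{if }d\text{ is regular},\\ f_d(c^+)&\text{otherwise}.\end{cases}$$

In both cases,

$$f_d(I)\le I^d\le f_d(c^+).\tag{4}$$

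The transition is *internal* if $d$ is regular and $(s_d,I^d)$ is active. Every other transition is an *exit*, which pays $v(s_d,I^d)$ and ends the process. At scale 0 every outcome is regular and $I^d=f_d(I)$.

### 5.2 The moment relaxation

Fix an active starting state $o=(s^\circ,I^\circ)$. Introduce a variable $\mu(s,I,a)\ge0$ for each active state and each choice there, including stopping. Let $\mathrm{out}(s,I)=\sum_a\mu(s,I,a)$. Let $\mathrm{in}(s',I')$ be the sum of $(1-\gamma)p(d)\mu(s,I,a)$ over the internal transitions into $(s',I')$. Put

$$\nu=\mathrm{out}-\mathrm{in}-\mathbf 1_o.$$

Exact flow conservation would say that $\nu=0$. We require only that

$$\sum_{I\in C}I^k\,\nu(s,I)=0\qquad\text{for each active cell }(s,C)\text{ and }k=0,\dots,n-1.\tag{5}$$

The objective coefficient of stopping is $v(s,I)$. That of an action is

$$g(s,a,c^+)+(1-\gamma)\sum_{d\text{ an exit}}p(d)\,v(s_d,I^d).$$

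Let $\mathrm{LP}_j(o)$ be the maximum of the objective subject to (5).

Adding the equations with $k=0$ gives

$$\gamma\cdot(\text{mass on actions})+(\text{mass that stops or exits})=1.\tag{6}$$

Hence every feasible solution has $\|\mu\|_1\le1/\gamma$ and $\|\nu\|_1\le2/\gamma$.

**Lemma 5.1.** *No policy for the label process started at $o$ has expected payoff above $\mathrm{LP}_j(o)$. If the library and $x$ have polynomial size, an optimal $\mu$ with polynomial support can be computed in polynomial time.*

*Proof.* For any policy, let $\mu(s,I,a)$ be the expected number of times it chooses $a$ at $(s,I)$. Then $\nu=0$, and the objective equals the expected payoff. This proves the first claim and feasibility. Boundedness follows from (6).

A dual vector assigns a polynomial of degree less than $n$ to each active cell. There is one dual constraint for each $(s,I,a)$. Fix a cell and a choice $a$. Each regular outcome translates the cell, so its image meets at most two cells and polynomially many steps of $v$. Each other outcome contributes a constant.

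The cell therefore splits into polynomially many known intervals, on each of which the slack of the constraint is a polynomial in $I$ of degree less than $n$. Its minimum over the integers of an interval is found by isolating the roots of its derivative, and testing the neighboring integers and the endpoints. Fact 2.1 now applies. ∎

### 5.3 Rounding the relaxation

Let $Y=h-1+Y_1+\dots+Y_n$, where the $Y_i$ are independent and uniform on $[0,h-1]$. Thus $h-1\le Y\le b$. Let $\varphi$ be the probability mass function of $Y$.

**Lemma 5.2** (Smoothing). *If $\nu$ satisfies (5), then $\|\nu*\varphi\|_1\le2^{-n}\|\nu\|_1$.*

*Proof.* By the triangle inequality, we may assume that $\nu$ is supported on one cell $[c^-,c^+]$. Take any function $F$ with $|F|\le1$, and put $\bar F(I)=EF(I+Y)$. Let $\Delta$ be the forward difference operator. Since

$$\Delta\,EF(I+Y_1)=\frac{F(I+h)-F(I)}h,$$

applying this identity $n$ times gives $|\Delta^n\bar F|\le(2/h)^n$.

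For $0\le i<h$, Newton's formula shows that $\bar F(c^-+i)$ differs from $\sum_{k<n}\binom ik\Delta^k\bar F(c^-)$ by at most

$$\binom in\Big(\frac2h\Big)^n\le\frac{2^n}{n!}\le2^{-n}.$$

The polynomial is annihilated by $\nu$. Thus $|\langle\nu*\varphi,F\rangle|=|\langle\nu,\bar F\rangle|\le2^{-n}\|\nu\|_1$. Maximize over $F$. ∎

**Proposition 5.3.** *Suppose that every guarantee in the library has $|\lambda_0|\le2kU$, where $k<N$, and that $I^\circ+b\le B$. From an optimal $\mu$ as in Lemma 5.1, we can construct in polynomial time a certificate at $(s^\circ,I^\circ+b)$ with*

$$\lambda(x)\ge\mathrm{LP}_j(o)-\delta,\qquad|\lambda_0|\le2(k+1)U.$$

*The size of its coefficients has a polynomial bound independent of $k$ and $x$.*

*Proof.* **The plan.** The plan maintains a *pointer* $P$ that never exceeds the actual level. Initially $P=I^\circ+Y$.

Suppose the current mode is $s$. If $(\mathrm{out}*\varphi)(s,P)=0$, the plan stops and names $(s,0)$. Otherwise it draws $(I,a)$ with probability proportional to $\mu(s,I,a)\varphi(P-I)$. If $[c^-,c^+]$ is the cell of $I$, then

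$$c^+\le P\le c^++b.$$

If the choice drawn is to stop, the plan switches to the library plan attaining $v(s,I)$. Otherwise it plays $a$. This action is available and earns at least $g(s,a,c^+)$. After outcome $d$ there are two cases.

- *Exit.* The actual level is at least $f_d(c^+)\ge I^d$. The plan switches to the library plan attaining $v(s_d,I^d)$.
- *Internal transition.* The pointer becomes $P+I^d-I=P+f_d(c^+)-c^+$. By regularity this is at most $f_d(P)$, and hence at most the actual level.

**The guarantee.** Let $\lambda^\mu$ be the objective at $\mu$, with each value of $v$ replaced by the guarantee of the certificate attaining it. This is an affine function with $\lambda^\mu(x)\ge\mathrm{LP}_j(o)$. By (6), its linear coefficients are nonnegative and sum to at most 1. Its constant term is at most $(2k+1)U$ in absolute value.

Fix $x'\in\mathcal B$. Credit the pointer process with $g(s,a,c^+)$ for each action, with the library guarantee at $x'$ for a switch, and with $x'_{(s,0)}$ if it names $(s,0)$. The law of this process does not depend on the actual level. Let $V(s,P)$ be its expected total credit. Then $|V|\le(2N+4)U$, and the actual expected payoff of the plan is at least $\langle\mathbf 1_o*\varphi,V\rangle$.

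Multiply the one-step equation for $V(s,P)$ by $(\mathrm{out}*\varphi)(s,P)$, and sum over $(s,P)$. Internal transitions translate the pointer and the label by the same amount, so

$$\langle\mathrm{out}*\varphi,V\rangle=\lambda^\mu(x')+\langle\mathrm{in}*\varphi,V\rangle.$$

By Lemma 5.2 and the choice of $n$,

$$\langle\mathbf 1_o*\varphi,V\rangle=\lambda^\mu(x')-\langle\nu*\varphi,V\rangle\ge\lambda^\mu(x')-\frac\delta4.$$

Round all coefficients of $\lambda^\mu$ down to multiples of $\delta/(4(3Um+1))$, and then subtract $\delta/2$ from the constant term. The result $\lambda$ satisfies $\lambda^\mu-\delta\le\lambda\le\lambda^\mu-\delta/4$ on $\mathcal B$. It is therefore a guarantee with the stated properties. ∎

## 6 From certificates to dynamic programming

A *cut* for an anchor $r$ is a certificate at $r$ whose plan takes at least one action and whose linear coefficients sum to at most $1-\gamma$. The following function constructs one.

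> **Algorithm 1: Function Cut$(x,r)$**
>
> 1. Let $\mathcal L_0$ be the pruned library of trivial certificates.
> 2. For $k=0,\dots,N-1$:
>    - For each scale $j\le J$ and each cell active for $\mathcal L_k$ whose left end $I^\circ$ satisfies $I^\circ+b_j\le B$, apply Proposition 5.3 to $\mathcal L_k$, starting at that left end.
>    - Add the resulting certificates to $\mathcal L_k$ and prune, obtaining $\mathcal L_{k+1}$.
> 3. Write $r=(s,e)$, and let $v_k$ be the function of $\mathcal L_k$. Choose $a\in\mathcal A(s,e)$ maximizing $g(s,a,e)+(1-\gamma)\sum_dp(d)\,v_N(s_d,f_d(e))$.
> 4. Return the plan that plays $a$ and then follows the library plan attaining $v_N(s_d,f_d(e))$. Its guarantee is the expression in Step 3, with library guarantees in place of the values of $v_N$.

Throughout the algorithm, library guarantees satisfy $|\lambda(x)-x_r|\le(2N+6)U$. A pruned library therefore has $O(\delta^{-1}\log(NU/\delta))$ certificates per mode, and Algorithm 1 runs in polynomial time. A pruned plan remains stored if another plan calls it.

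### 6.1 Following an optimal trajectory

We now show that $N$ rounds suffice. The construction below is used only in the analysis.

Run an optimal stationary policy from $r$. Let $T\ge1$ be the number of periods until termination, so that $ET=1/\gamma$. Let $(s_t,X_t)$ be the state at time $t=0,\dots,T-1$.

A pair $(t,\ell)$ of a time and a label is *closed* if $t=T$, or if some anchor $(s_t,e)$ satisfies

$$X_t\le e\le\ell.$$

Such an anchor can be named from level $\ell$, and its true value is at least that of $(s_t,X_t)$.

We accompany the trajectory by a label, in *stages* $k=0,1,\dots,N-1$. Initially $t=1$, the label is $X_1$, and the scale is 0. The construction ends as soon as the current pair is closed.

Stage $k$ uses the library $\mathcal L_{N-k-1}$. Suppose that it begins with label $\ell$ and scale $j$. We first lower the label to the largest multiple of $h_j$ not exceeding $\ell-b_j$. The decrease is less than $u_j$, and is zero when $j=0$. We then run the label process at scale $j$, using the actions and outcomes of the optimal trajectory. Unless the pair becomes closed, the stage ends in one of two ways.

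- **Jam.** An outcome is not regular. The next stage begins at the resulting label, with scale $j-1$.
- **Escape.** The label is inactive, either at the outset or after a regular outcome. We raise it by $3iu_{j+1}$, where $i$ is drawn independently and uniformly from $\{1,\dots,M\}$. The next stage has scale $j+1$.

By (3), the raise does not change the value of $v_{N-k-1}$.

**Lemma 6.1** (Few changes of scale). *The label is never below $X_t$, and every stage has a scale between $0$ and $J$. With probability at least $1-\kappa/(144U)$, a closed pair is reached within the $N$ stages.*

*Proof.* Condition on the entire optimal trajectory, so that only the raises are random. Until the first escape the scale is 0 and the label equals $X_t$. There are no jams at scale 0.

Consider an escape at time $t$ and scale $j$, from a label $I\ge X_t$. For $y\ge X_t$ and $t'\ge t$, let $F_{t'}(y)$ be the result of applying to $y$ the true maps $f_d$ used by the trajectory between times $t$ and $t'$. Let $\tau(y)$ be the first time $t'\ge t$ at which $(t',F_{t'}(y))$ is closed. Then $\tau$ is nonincreasing in $y$. We call

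$$H=\tau(I)-t$$

the *remaining time* of the escape. It satisfies $1\le H\le T$.

Put $u=u_{j+1}$ and $y_i=I+(3i-2)u$ for $i=1,\dots,M+1$. If $i$ is drawn, the raised label is

$$y_i+2u=y_{i+1}-u.$$

We compare the label with the trajectories of $y_i$ and $y_{i+1}$.

*The lower comparison.* Up to the next escape, the stages have scales $j+1,j,j-1,\dots$. Their initial decreases total less than $2u$, and the first is less than $u$.

Consider a period after which the pair is not closed. By (4) and (P), its map is strictly increasing between the optimal level and the label. By (4) again, the excess of the label over $F_{t'}(y_i)$ does not decrease in this period. Hence, up to the next escape and while the pair is not closed,

$$\text{label}\ge F_{t'}(y_i)\ge X_{t'}.\tag{7}$$

During the first of these stages the label is in fact at least $X_{t'}+u$. A period that closes the pair also leaves the label at least the optimal level, by (4).

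By induction over the escapes, the label is never below the optimal level. A stage of scale $j+1$ that follows an escape begins with a label of at least $3u>2^{j+1}$. That label is less than $B$, since $(s_t,B)$ is an anchor and the pair is not closed. Thus no scale exceeds $J$.

Suppose that there is a next escape, at time $t^*$ and with remaining time $H^*$. By (7) we have $t^*<\tau(y_i)$, and the label at that escape is at least $F_{t^*}(y_i)$. Therefore

$$H^*\le\tau(y_i)-t^*\le H.\tag{8}$$

*The upper comparison.* Suppose that the first stage after the raise jams, in the period from $t''$ to $t''+1$. We claim that $\tau(y_{i+1})\le t''+1$.

Assume otherwise. By (P), for each $t\le t'\le t''$ the map used at time $t'$ is strictly increasing on $[X_{t'},F_{t'}(y_{i+1})]$. Write $F=F_{t'}(y_{i+1})$, and let $I'$ be the label at time $t'$, with cell $[c^-,c^+]$. Initially $F\ge I'+u$. A regular outcome preserves this inequality, because $X_{t'}\le c^+\le F$ and so

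$$f_d(F)\ge f_d(c^+)+F-c^+=(I')^d+(F-I').$$

At time $t''$ we consequently have

$$[c^-,c^++b_{j+1}]\subseteq[I'-u,I'+u]\subseteq[X_{t''},F_{t''}(y_{i+1})].$$

The outcome at that time is then regular, a contradiction. This proves the claim. Since $t^*\ge t''+1$, inequality (8) improves in the case of a jam to

$$H^*\le\tau(y_i)-\tau(y_{i+1}).\tag{9}$$

The right-hand sides of (9) are nonnegative, and their sum over $i=1,\dots,M$ is at most $H$. Their average is thus at most $H/M$.

*Counting the stages.* Let $w=(J+1)/(J+2)$, so that $w^J\ge1/3$. Give the escape the potential $Z=Hw^j\ge1/3$. Let $Z^*$ be the potential of the next escape, or 0 if there is none.

If the stage after the raise ends in an escape, then $Z^*\le wZ$ by (8). If it ends in a jam, then $Z^*$ is bounded by the right-hand side of (9). Averaging over $i$ gives

$$EZ^*\le wZ+\frac HM\le\Big(w+\frac3M\Big)Z=\Big(1-\frac1{2J+4}\Big)Z.$$

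The first potential is at most $T$. Removing the conditioning and using Markov's inequality,

$$\Pr[\text{more than }N_0\text{ escapes}]\le\frac3\gamma\Big(1-\frac1{2J+4}\Big)^{N_0}\le\frac\kappa{144U}.$$

The scale is never negative, so jams never outnumber escapes. If all $N=2N_0+1$ stages end without a closed pair, there are therefore more than $N_0$ escapes. ∎

### 6.2 The quality of a cut

**Proposition 6.2.** *Let $\lambda$ be the guarantee returned by $\mathrm{Cut}(x,r)$. There are an integrable random number $\Gamma$, having the sign of the rewards, and a random $\rho\in R\cup\{\dagger\}$ with $\Pr[\rho=\dagger]\ge\gamma$, such that*

$$z(r)\le E[\Gamma+z(\rho)]\tag{10}$$

*and*

$$\lambda(x)-x_r\ge E\big[\Gamma-\kappa|\Gamma|\big]+E\Big[x_\rho-x_r-\frac\kappa2|x_\rho-x_r|\Big].\tag{11}$$

*Proof.* Let $\Gamma$ be the reward collected by the optimal trajectory from time 0 until the construction ends. Then $|\Gamma|\ge1$. If a closed pair is reached, let $\rho$ be $\dagger$ or an anchor witnessing closure, as appropriate. Otherwise we say that the construction *fails*, and we let $\rho$ be the anchor of level $B$ in the final mode.

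The construction uses only the past of the trajectory and independent draws. Equality in (2) and the monotonicity of $z$ therefore give (10). Also, $\rho=\dagger$ whenever $T=1$.

For $k=0,\dots,N$, let $A_k$ be the value of $v_{N-k}-x_r$ at the mode and label reached after $k$ stages. At termination this value is $-x_r$. Let $\Gamma_k$ be the reward of the optimal trajectory during stage $k$. Once the pair is closed, keep $A_k$ constant and put $\Gamma_k=0$. Let $E_k$ denote expectation given the history at the start of stage $k$. We claim that

$$A_k\ge\psi\big(E_k[\Gamma_k+A_{k+1}]\big)-3\delta.\tag{12}$$

After closure this follows from $\psi(t)\le t$. For a stage that escapes at the outset, it follows from $v_{N-k}\ge v_{N-k-1}$, monotonicity in the level, and (3).

In the remaining case the stage starts from the left end $o$ of an active cell. It defines a policy for the label process, which stops if closure occurs before an exit. The label is at least the optimal level, so this policy collects rewards of at least $\Gamma_k$. Lemma 5.1 and (3) give

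$$\mathrm{LP}_j(o)-x_r\ge E_k[\Gamma_k+A_{k+1}].$$

The threshold of the certificate built from $o$ is at most the label with which the stage began, which is less than $B$. Algorithm 1 therefore adds this certificate. Propositions 5.3 and 4.1 yield (12).

Apply $\psi^k$ to (12). By Proposition 4.1 and Jensen's inequality,

$$\psi^k(A_k)\ge E_k\big[\psi^{k+1}(\Gamma_k)+\psi^{k+1}(A_{k+1})\big]-6\delta.\tag{13}$$

If the pair is closed, then $A_N\ge\psi(x_\rho-x_r)-\delta$. This is immediate for $\rho=\dagger$, and otherwise follows from the trivial certificate of $\rho$. On failure, the trivial certificate at level 0 gives $A_N\ge-12U-\delta$, while $\psi(x_\rho-x_r)\le6U$. In all cases,

$$\psi^N(A_N)\ge\psi^{N+1}(x_\rho-x_r)-2\delta-36U\cdot\mathbf 1_{\text{failure}}.\tag{14}$$

Let $g_0$ be the first reward of the optimal trajectory. Steps 3 and 4 of Algorithm 1 give $\lambda(x)-x_r\ge g_0+EA_0$. Sum (13) over $k$ and use (14). By Lemma 6.1, the additive losses total at most

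$$(6N+2)\delta+36U\cdot\frac\kappa{144U}\le\frac\kappa2.$$

All rewards have the same sign, so Proposition 4.1 gives

$$\lambda(x)-x_r\ge E\Big[\Gamma-\frac\kappa2|\Gamma|\Big]+E\Big[x_\rho-x_r-\frac\kappa2|x_\rho-x_r|\Big]-\frac\kappa2.$$

Since $|\Gamma|\ge1$, inequality (11) follows. ∎

## 7 An FPTAS for Discounted Monotone DP

Let $\lambda^r$ denote the guarantee returned by $\mathrm{Cut}(x,r)$. We say that $x\in\mathcal B$ *passes* if $\lambda^r(x)\le x_r$ for every anchor $r$. The next proposition shows that the total error depends on the number of anchors, however often they are visited.

**Proposition 7.1.** *If $x$ passes, then $x_r\ge z(r)-\frac\epsilon2|z(r)|$ for every $r\in R$.*

*Proof.* Define the concave function

$$\Psi(t)=t-\kappa\sum_{r'\in R}\big(|t-x_{r'}|-|x_{r'}|\big).$$

It satisfies $\Psi(0)=0$ and $|\Psi(t)-t|\le\kappa m|t|$.

Fix $r$. The function $\Psi(t)+\kappa|t-x_r|$ is also concave. Let $\alpha$ be a supergradient of it at $x_r$. Then $|\alpha-1|\le\kappa m\le1/8$, and

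$$\Psi(t)-\Psi(x_r)\le\alpha(t-x_r)-\kappa|t-x_r|\le\alpha\Big(t-x_r-\frac\kappa2|t-x_r|\Big).$$

Take $\Gamma$ and $\rho$ from Proposition 6.2, and put $\beta=2\kappa m=\epsilon/4$. Since $x$ passes, (11) implies

$$E\Psi(x_\rho)-\Psi(x_r)\le-\alpha E\big[\Gamma-\kappa|\Gamma|\big]\le-E\Gamma+\beta E|\Gamma|.$$

Let $\sigma\in\{1,-1\}$ be the sign of the rewards. The right-hand side equals $-(1-\sigma\beta)E\Gamma$. Define $\chi(r)=(1-\sigma\beta)z(r)-\Psi(x_r)$ and $\chi(\dagger)=0$. Adding $(1-\sigma\beta)$ times (10) gives

$$\chi(r)\le E\chi(\rho).$$

Apply this at an anchor maximizing $\chi$. Since $\Pr[\rho=\dagger]>0$, the maximum cannot be positive. Hence, for every $r$,

$$z(r)-\beta|z(r)|\le\Psi(x_r)\le x_r+\frac\beta2|x_r|.$$

The function $t+\frac\beta2|t|$ is increasing. At $t=z(r)-2\beta|z(r)|$ it is smaller than $z(r)-\beta|z(r)|$, because $\beta<1/2$. Thus $x_r\ge z(r)-2\beta|z(r)|$. ∎

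> **Algorithm 2: FPTAS for Discounted Monotone DP**
>
> 1. For each anchor $r$, let $\mathcal C_r$ consist of one cut with constant guarantee $-U$. Its plan plays arbitrarily and never stops.
> 2. Run the ellipsoid method on $\mathcal B$ with $V=(\gamma\epsilon/4)^m$. Answer a query $x$ as follows.
>    - If $x\notin\mathcal B$, answer with the outer normal of a violated facet.
>    - Otherwise add $\mathrm{Cut}(x,r)$ to $\mathcal C_r$ for every $r$.
>    - If $\lambda^r(x)>x_r$ for some $r$, answer with the linear part of $x'\mapsto\lambda^r(x')-x'_r$.
>    - If $x$ passes, answer with $x'\mapsto x'_{r_0}$.
> 3. Solve $y_r=\max_{\lambda\in\mathcal C_r}\lambda(y)$ for $r\in R$, and return $y_{r_0}$.

**Proof of Theorem 3.1.** *Running time.* The forms given to the ellipsoid method are nonzero, since the linear coefficients of a cut sum to less than 1. By Fact 2.2 there are polynomially many calls to Algorithm 1, each on a point of polynomial size. Step 3 is the optimality equation of an explicit discounted decision process with $m$ states. Its unique solution is the least vector satisfying all the inequalities $y_r\ge\lambda(y)$, and is found by linear programming [Put94].

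*Upper bound.* By (2) and monotonicity, the restriction of $z$ to $R$ satisfies all these inequalities. Hence $-U\le y_r\le z(r)$ for every $r$.

*Lower bound.* Consider the cube

$$\mathcal Q=\Big\{x':\ \Big|x'_r-y_r-\frac\epsilon4\Big|\le\frac{\gamma\epsilon}8\ \text{ for all }r\Big\}\subseteq\mathcal B,$$

whose volume is $V$. For $x'\in\mathcal Q$ and $\lambda\in\mathcal C_r$,

$$\lambda(x')\le y_r+(1-\gamma)\frac\epsilon4\Big(1+\frac\gamma2\Big)\le y_r+\frac\epsilon4\Big(1-\frac\gamma2\Big)\le x'_r.$$

Thus no answer arising from a facet or a violated cut removes a point of $\mathcal Q$. By Fact 2.2 some answer does. There is therefore a passing point $x$ with $x_{r_0}\le y_{r_0}+\epsilon/2$. Proposition 7.1 and $|z(r_0)|\ge1$ give

$$y_{r_0}\ge z(r_0)-\frac\epsilon2|z(r_0)|-\frac\epsilon2\ge z(r_0)-\epsilon|z(r_0)|.$$

*The policy.* For each anchor $r$, select a cut attaining the maximum in Step 3. Start with the plan selected for $r_0$. Whenever a plan names an anchor, start the plan selected for that anchor.

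Apply the guarantees at $y\in\mathcal B$. By induction on $k$, the expected reward of the first $k$ plans, plus the expected $y$-value of the last anchor named, is at least $y_{r_0}$. Each plan takes at least one action, so the probability of surviving $k$ plans tends to zero. The policy therefore earns at least $y_{r_0}$.

Besides the polynomially many stored plans, the policy remembers only the current plan and its pointer. It makes $O(N)$ switches between consecutive actions, and samples only from explicit rational distributions. ∎

## 8 Extensions

### 8.1 Rewards that may vanish

Suppose that the rewards all lie between $0$ and $G$, or all between $-G$ and $0$. Let $\zeta\in(0,1)$. Move each reward away from zero by $\gamma\zeta$. This shifts the value of every policy by exactly $\zeta$. After rescaling, Condition 2 holds. Theorem 3.1 then gives error at most $\epsilon|z(r_0)|+\zeta$, in time that is also polynomial in $\log(1/\zeta)$. For the average criterion below, the same argument applies with a shift of $\zeta$.

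### 8.2 Long-run average reward

Write $z_\gamma$ for the solution of (1). In this subsection $\gamma$ is not part of the input.

**Condition 4.** *An integer $L\ge1$ is given in binary such that $\max z_\gamma-\min z_\gamma\le L$ for every $\gamma\in(0,1)$.*

Here is a sufficient condition. Suppose that, from every state, each state $(s,B)$ can be reached in expected time at most $L_0$. Following the corresponding policy, and using $1-(1-\gamma)^t\le\gamma t$, gives

$$z_\gamma(s',I)\ge z_\gamma(s,B)-GL_0-\gamma L_0\cdot\frac G\gamma.$$

By monotonicity, Condition 4 holds with any integer $L\ge2GL_0$. The time $L_0$ may be exponential in the input size.

**Theorem 8.1.** *Under Conditions 1–4, the optimal long-run average reward $\bar z$ is independent of the initial state. In time polynomial in the input size and $1/\epsilon$, one can compute a number $\bar y$ with $\bar z-\epsilon|\bar z|\le\bar y\le\bar z$, and a randomized policy with average reward at least $\bar y$.*

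*Proof.* Let $\mathcal T$ be the undiscounted Bellman operator. Equation (1) gives

$$z_\gamma+\gamma\min z_\gamma\le\mathcal Tz_\gamma\le z_\gamma+\gamma\max z_\gamma.$$

Iterating shows that the optimal average reward from every state lies between $\gamma\min z_\gamma$ and $\gamma\max z_\gamma$. Letting $\gamma\to0$ shows that it is a constant $\bar z$. Moreover, $|\gamma z_\gamma-\bar z|\le\gamma L$.

Take $\gamma=\epsilon/(4L)$. For each mode $s$, apply Theorem 3.1 at $(s,0)$ with accuracy $\epsilon/4$, obtaining a number $y^s$ and a policy. Put $\bar y=\gamma\min_sy^s$. Since $|\bar z|\ge1$,

$$\bar y\ge\bar z-\frac\epsilon4-\frac\epsilon4\Big(|\bar z|+\frac\epsilon4\Big)\ge\bar z-\epsilon|\bar z|.$$

The policy for $(s,0)$ may be started at any level. Begin with the policy of the initial mode. After each period, with probability $\gamma$, restart with the policy of the current mode.

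The cycles between restarts have independent geometric lengths of mean $1/\gamma$. Conditional on the past, the reward of a cycle has mean at least $\bar y/\gamma$ and a uniformly bounded second moment. The strong law for martingales shows that the average reward is almost surely at least $\bar y$. In particular, $\bar y\le\bar z$. ∎

## 9 Concluding remarks and future research

For monotone programs with listed actions and plateaus, an exponentially long effective horizon does not prevent fully polynomial approximation. Plateaus are where distinct trajectories merge, and their values supply the regeneration states that the algorithm needs.

Several questions remain. We have not tried to reduce the degree of the polynomial, and the nested use of the ellipsoid method makes the scheme impractical. Our policies use randomization and memory, and we do not know whether succinct deterministic stationary policies suffice. Contracting maps such as $I\mapsto\lfloor0.9I\rfloor$ have exponentially many plateaus, so our bound is not polynomial for them. Finally, we do not know whether an oracle for mean-payoff games would allow Condition 4 to be dropped.

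# Appendix

## A Applications of the model

All cost functions below are nondecreasing, take nonnegative integer values of polynomial size, and are given by oracles. The capacities $B$ and $Q$ are binary, and the noise distributions are explicit. By Section 8.1, each application yields a policy of cost at most $(1+\epsilon)\mathrm{OPT}+\zeta$, in time polynomial in the input size, $1/\epsilon$ and $\log(1/\zeta)$.

We reduce large action sets by the device of [HKL+14]. Put $\eta=\epsilon/3$. For a cost function $c$ on an interval, let $\mathcal W_c$ contain the largest point with $c=0$ and, for each $i\ge0$, the largest point with $c\le(1+\eta)^i$, whenever such points exist. Binary search constructs this set in polynomial time. Every argument can be rounded up to a point of $\mathcal W_c$ while multiplying its cost by at most $1+\eta$. We solve the reduced program with accuracy $\eta$.

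### A.1 Capacitated lot sizing with lost sales

A period begins with stock $I\le B$. The manager keeps $k\le I$ units at cost $h(k)$ and discards the rest free of charge. She orders $q\le Q$ units at cost $c(q)$, which arrive at once. An independent nonnegative integer demand $D$, with the same distribution in each period, then occurs. The shortage cost is $b((D-k-q)^+)$, and the next stock is $\min\{(k+q-D)^+,B\}$.

In the reduced program, every pair $(k,q)\in\mathcal W_h\times\mathcal W_c$ is available at every level. It means keeping $\min\{I,k\}$ units and paying $h(k)+c(q)$.

A reduced policy can be used in the original problem at no greater cost. Conversely, we may simulate an original policy and round its decisions up. By induction the actual stock is at least the simulated stock, so shortages do not increase. The optimal cost thus grows by a factor of at most $1+\eta$.

The transition maps

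$$I\mapsto\min\big\{(\min\{I,k\}+q-D)^+,\,B\big\}$$

are nondecreasing and have at most two plateaus, which are explicit. The expected single-period cost is nonincreasing in $I$. Hence the discounted scheme applies.

If $Q>ED$, Wald's identity shows that repeating the action $(B,Q)$ reaches level $B$ in expected time at most $(B+Q)/(Q-ED)$. Condition 4 then holds, and the average-cost scheme applies.

### A.2 Batch disposal with a finite buffer

A buffer holds $S\le B$ units. The manager chooses a load $q\le Q$ at cost $c(q)$, which may include a fixed dispatch charge. Then $D\ge0$ units arrive, independently and with the same distribution in each period. Put $S'=(S+D-q)^+$. A cost $h(S')$ accounts for holding and overflow, and the next content is $\min\{S',B\}$.

Take the free space $I=B-S$ as the level. The maps are $I\mapsto\min\{(I+q-D)^+,B\}$, and the expected cost is nonincreasing in $I$. Rounding $q$ up to $\mathcal W_c$ only increases the free space. The arguments of Section A.1 give the discounted result, and the average-cost result when $Q>ED$.

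### A.3 Storage in a Markovian environment

Let the mode follow an explicit Markov chain. A storage device holds $I\le B$ units. In mode $s$, the operator buys $q\le Q$ units at cost $c_s(q)$. An integer net demand $D$ of either sign is drawn jointly with the next mode. The operator pays $b_s((D-I-q)^+)$, and the next level is $\min\{(I+q-D)^+,B\}$.

Restrict purchases to $\mathcal W_{c_s}$. The simulation argument and the description of the plateaus are as in Section A.1, so the discounted scheme applies.

## B Hardness results

**Theorem B.1.** *Let $B,G\ge3$, and suppose that the plateaus are not listed. Every deterministic algorithm that returns $y$ with $2z(r_0)/G<y\le z(r_0)$ needs at least $B-2$ oracle queries in the worst case. This holds with one mode, one action, one outcome and at most two plateaus.*

*Proof.* Let $\gamma=1/(BG)$ and start at level $B$. The reward is 1 at level 0 and $G$ elsewhere. Under the map $f(I)=(I-1)^+$, the value is at most $BG+1/\gamma=2BG$.

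For $2\le k\le B-1$, let $f^k$ agree with $f$ except that $f^k(k)=k$. This map is nondecreasing and has two plateaus. Under it the level never reaches 0, so the value is $BG^2$.

No answer is correct for both $f$ and $f^k$. On input $f$, the algorithm must therefore query every such $k$. ∎

A *mean-payoff game* is played on a directed graph without sinks and with binary integer edge weights. Each vertex belongs to Max or to Min. The question is whether Max can secure a nonnegative long-run mean weight from a given vertex $s_0$. By [EM79], either Max has a positional strategy under which all reachable cycles are nonnegative, or Min has one under which all reachable cycles are negative. To our knowledge, no polynomial-time algorithm for this problem is known.

**Theorem B.2.** *For each integer $G\ge2$, mean-payoff games reduce in polynomial time to distinguishing optimal average reward $G$ from optimal average reward $1$ in programs satisfying Conditions 1–3.*

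*Proof.* Let the game have $k$ vertices and weights of absolute value at most $W$. The modes are the vertices, $B=kW+1$, and the initial state is $(s_0,B)$. Every map fixes level 0. The reward is 1 at that level and $G$ elsewhere.

In each period, with probability $1/2$ the mode is reset to $s_0$ and a positive level is reset to $B$. Otherwise the process follows an edge. The controller chooses this edge at vertices of Max, and it is uniformly random at vertices of Min. An edge of weight $c$ maps a positive level $I$ to $\min\{(I+c)^+,B\}$. All maps are nondecreasing and have at most two explicit plateaus.

Suppose that Max wins. Under her positional strategy, every reachable path has weight at least $-kW$. Counting from the most recent visit to level $B$, the level stays positive. The average reward is $G$.

Suppose that Min wins. Every sufficiently long path from $s_0$ that is consistent with his positional strategy has weight at most $-B$, and so drives the level to 0. After any history and under any policy, a reset followed by such a path has probability bounded away from zero. Level 0 is therefore reached almost surely, and the average reward is 1. ∎
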